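# Without Regularity, Every Descent-Direction Method for Uncertain Multiobjective Optimization Can Fail on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for steepest descent, Newton and quasi-Newton methods in uncertain multiobjective optimization assume that the iterates accumulate at a regular point. We show that no choice of descent directions and step sizes can remove this assumption. We construct a smooth bi-objective problem in three variables, with finitely many scenarios and all Hessians arbitrarily close to the identity, that has exactly one stationary point. Every descent sequence started in a certain open set stays at a fixed distance from that point. Variants of the construction make every descent sequence converge as slowly as prescribed. They also show that the optimal iteration complexity of descent methods on strongly convex quadratic problems is of order $\varepsilon^{-2}$, as it is without convexity. These results hold for the upper set less, lower set less and set less relations. For the upper relation, we give further obstructions that persist on an open set of cost matrices. Finally, a method that does not insist on descent directions needs only $O(\log(1/\varepsilon))$ iterations on strongly convex problems with a fixed number of scenarios.

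## 1. Introduction

In an uncertain multiobjective optimization problem, a decision $x$ is judged by a vector $F(x,\xi)$ that depends on an unknown scenario $\xi\in U$. Set-based robustness, introduced by Ehrgott, Ide and Schöbel [1], compares two decisions through their sets of possible outcomes. The upper set less relation gives the pessimistic comparison, the lower set less relation gives the optimistic one, and the set less relation requires both [2].

For finite $U$, Bouza, Quintana and Tammer [3] proposed a steepest descent method for the resulting set optimization problem. It was followed by Newton [4], quasi-Newton [5, 6], conjugate gradient [7, 8] and proximal gradient [9] methods. Each chooses a direction along which the currently extremal outcomes decrease, and then a step size. The convergence theorems in [3–6] assume that the accumulation point is *regular*. Gupta, Ghosh, Tammer, Zhao and Yao [6] ask for results that avoid this assumption, and for results on other set relations. Analyses without regularity appear in [7–9], and [9] obtains an $O(1/\sqrt k)$ rate.

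With one scenario and strongly convex objectives, steepest descent converges linearly [10], and Newton and BFGS methods converge superlinearly [11, 12]. One might expect a suitable direction rule to do the same for finitely many scenarios. We prove that no such rule exists. Our results concern all *descent sequences*, meaning sequences that move along descent directions and accept only non-increasing steps (Definition 3.3). The problem is fixed first. The method may then know it completely and use any amount of computation.

1. **Convergence can be impossible** (Theorem 4.1). A strongly convex problem can have a unique stationary point, even a regular one, which no descent sequence from an open set of starting points can approach.
2. **Convergence can be arbitrarily slow** (Theorem 4.2). Moreover, a nonincreasing positive sequence bounds the residuals of all descent sequences from below, up to a constant and on some strongly convex problem, if and only if it is summable.
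3. **Strong convexity does not improve the complexity** (Theorem 4.3). The optimal worst-case number of descent steps is of order $\varepsilon^{-2}$, already for quadratics with condition number arbitrarily close to one.
4. **The obstructions can be stable** (Theorems 5.1 and 5.2). For the upper relation, both the failure of convergence and the failure of superlinear convergence can survive all small convex perturbations that preserve the outcomes at one point.

It is stated in [9] that the method of [3] converges to a stationary point without regularity. Theorem 4.1 shows that its accumulation points need not be stationary. The theorem does not contradict results asserting that the usual stationarity measure tends to zero, because that measure is discontinuous.

Classical jamming examples in constrained and minimax optimization [13, 14] defeat particular direction rules, and are cured by taking nearly active functions into account [15]. The slow nonconvex examples in [16] and the convex examples in [17] also concern particular algorithms. Our examples defeat all descent directions at once. They exploit the fact that an outcome constrains the direction only while it is extremal, and may increase again once another outcome dominates it. Scenarios that become extremal in turn can therefore force the iterates to circulate.

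Section 2 fixes the notation. Section 3 introduces the optimality conditions and descent sequences, and proves an upper bound. Section 4 contains the main construction and the lower bounds. Section 5 gives the stable examples, Section 6 analyzes a method outside the descent class, and Section 7 concludes.

## 2. Notation and Preliminaries

We write $[p]=\{1,\dots,p\}$ and use Euclidean and spectral norms. Let $K\subset\mathbb R^m$ be a closed, convex, pointed and solid cone, and fix $e\in\operatorname{int}K$. We write $y\preceq z$ if $z-y\in K$, and $y\prec z$ if $z-y\in\operatorname{int}K$. The Gerstewitz function
$$\Theta(y):=\min\{t\in\mathbb R: y\preceq te\}$$
is continuous, sublinear and monotone, and $\Theta(y+te)=\Theta(y)+t$. Also, $\Theta(y)\le0$ if and only if $y\preceq0$, and $\Theta(y)<0$ if and only if $y\prec0$ [18, Section 5.2].

Let $U=\{\xi_1,\dots,\xi_p\}$. The maps $F_i:=F(\cdot,\xi_i):\mathbb R^n\to\mathbb R^m$ are continuously differentiable, with Jacobians $F_i'$. Put $F_U(x):=\{F_i(x):i\in[p]\}$.

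**Definition 2.1.** For $C,D\subset\mathbb R^m$, define
$$C\preceq^uD\iff C\subset D-K,\qquad C\preceq^\ell D\iff D\subset C+K,$$
and write $C\preceq^sD$ if both hold. The strict relations use $\operatorname{int}K$ in place of $K$. For $\star\in\{u,\ell,s\}$, a point $x$ is *(locally) weakly efficient* if no $y$ (near $x$) satisfies $F_U(y)\prec^\star F_U(x)$.

**Definition 2.2.** The problem is *$\mu$-strongly convex*, with $\mu>0$, if the first inequality in
$$\tfrac\mu2\|y-x\|^2e\ \preceq\ F_i(y)-F_i(x)-F_i'(x)(y-x)\ \preceq\ \tfrac L2\|y-x\|^2e$$
holds for all $i,x,y$. It is *$L$-smooth* if the second holds. We always take $L\ge1$.

**Remark 2.1.** Our examples use $K=\mathbb R^2_+$ and $e=(1,1)$, but they transfer to every cone $K$ as above with $m\ge2$. A two-dimensional subspace containing $e$ meets $K$ in a cone generated by two vectors $k_1,k_2$, which can be scaled so that $k_1+k_2=e$. Then $\Theta(y_1k_1+y_2k_2)=\max\{y_1,y_2\}$. The embedding $y\mapsto y_1k_1+y_2k_2$ therefore preserves all the notions used below.

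## 3. Optimality Conditions and Descent Sequences

Call an element of $F_U(x)$ *extremal* if it is maximal (for $\star=u$), minimal (for $\star=\ell$), or either (for $\star=s$). Weakly extremal elements are defined in the same way, using $\prec$.

**Definition 3.1** (cf. [3, 6]). The *partition set* $P_x$ consists of the tuples $\beta$ that select, for each extremal element of $F_U(x)$, one index attaining it. The point $x$ is *stationary* if, for some $\beta\in P_x$, no $d$ satisfies $F_i'(x)d\prec0$ for all $i\in\beta$. It is *regular* if all weakly extremal elements of $F_U(x)$ are extremal and the number of extremal elements is constant near $x$.

We call $d$ a *strict descent direction* at $x$ if $F_i'(x)d\prec0$ whenever $F_i(x)$ is extremal, and $F_U(x+\tau d)\prec^\star F_U(x)$ for all small $\tau>0$. A point with such a direction is neither stationary nor locally weakly efficient.

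**Definition 3.2.** The *depth* $\Delta_i(x)=\Delta_i^\star(x)$ of scenario $i$ is given by
$$\Delta_i^u(x):=-\min_j\Theta(F_i(x)-F_j(x)),\qquad \Delta_i^\ell(x):=-\min_j\Theta(F_j(x)-F_i(x)),$$
and $\Delta_i^s:=\min\{\Delta_i^u,\Delta_i^\ell\}$. The *residual* is
$$\chi(x):=-\min_{d\in\mathbb R^n}\Big\{\max_{i\in[p]}\big[\Theta(F_i'(x)d)-\Delta_i(x)\big]+\tfrac12\|d\|^2\Big\}.\tag{3.1}$$
We denote the unique minimizer by $\bar d(x)$.

Problem (3.1) adapts the Pshenichnyi–Pironneau–Polak subproblem for minimax problems [15]. Depths are nonnegative and vanish exactly for weakly extremal scenarios. The function $\chi$ is continuous and nonnegative.

Keeping only the indices of a tuple $\beta\in P_x$ in (3.1) shows that $\chi(x)\le|\phi(x)|$, where $\phi(x)$ is the value of the steepest descent subproblem of [3]. Our lower bounds on $\chi$ thus apply to that measure too. For one scalar function $f$ we have $\chi=\frac12\|\nabla f\|^2$, so accuracy $\varepsilon$ will mean $\chi\le\varepsilon^2$.

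**Lemma 3.1.** *If $F_i'(x)d\prec0$ for all $i$ with $\Delta_i(x)=0$, then $d$ is a strict descent direction. In particular, $\chi$ vanishes at stationary points and at locally weakly efficient points.*

*Proof.* For small $\tau>0$, each scenario of depth zero satisfies $F_i(x+\tau d)\prec F_i(x)$. For the upper comparison, every other $F_i(x)$ lies in the open set $F_U(x)-\operatorname{int}K$, and hence so does $F_i(x+\tau d)$. For the lower comparison, every element of $F_U(x)$ lies above a minimal element, which has depth zero. Finally, if $\chi(x)>0$, then $\bar d(x)$ satisfies the hypothesis. ∎

**Definition 3.3.** A step from $x$ to $x^+=x+d$ is a *descent step* if there is $\beta\in P_x$ such that:

- **(D1)** $F_i'(x)d\preceq0$ for all $i\in\beta$;
- **(D2)** $F_U(x^+)\preceq^\star F_U(x)$, or $F_i(x^+)\preceq F_i(x)$ for all $i\in\beta$.

A *descent sequence* consists of descent steps. Zero steps are allowed, so terminating runs are included.

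The second alternative in (D2) follows from the Armijo tests of [3, 6]. On convex problems it also implies (D1), whatever Hessian approximations are used. The directions and Wolfe conditions of [7] give (D1) and the first alternative in (D2). More generally, (D1) holds for every direction along which the outcome set does not initially increase.

**Proposition 3.1.** *If $F_U(x+\tau d)\preceq^\star F_U(x)$ along a sequence $\tau\downarrow0$, then (D1) holds for some $\beta\in P_x$.*

*Proof.* For the upper comparison, let $F_i(x)$ be maximal. Along a subsequence, $F_i(x+\tau d)\preceq F_j(x)$ for a fixed $j$. Passing to the limit and using maximality gives $F_j(x)=F_i(x)$. Difference quotients then give $F_i'(x)d\preceq0$.

For the lower comparison, let $v$ be minimal. Along a subsequence, $F_i(x+\tau d)\preceq v$ for a fixed $i$. In the same way, $F_i(x)=v$ and $F_i'(x)d\preceq0$. ∎

The next result is the guarantee that Section 4 shows to be optimal. Put
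$$D_0:=\max_i\Theta(F_i(x_0))-\inf_{x,\,i}\Theta(F_i(x)).$$

**Proposition 3.2.** *Let the problem be $L$-smooth with $D_0<\infty$. Then $x_{k+1}=x_k+\bar d(x_k)/L$ defines a descent sequence with*
$$\sum_{k\ge0}\chi(x_k)\le LD_0 .$$
*In particular, $\chi(x_k)\le\varepsilon^2$ for some $k\le LD_0\varepsilon^{-2}$.*

*Proof.* Write $x=x_k$ and $d=\bar d(x)$. By (3.1),
$$\Theta(F_i'(x)d)+\tfrac12\|d\|^2\le\Delta_i(x)-\chi(x)\qquad(i\in[p]).$$
This gives (D1). By smoothness and $L\ge1$, it also gives
$$F_i(x_{k+1})\preceq F_i(x)+\big(\Delta_i(x)-\chi(x)/L\big)e.$$
For the upper comparison, note that $F_i(x)+\Delta_i(x)e\in F_U(x)-K$. For the lower comparison, apply the inequality to the minimal elements, whose depth is zero. In both cases,
$$F_U(x_{k+1})\preceq^\star F_U(x)-(\chi(x)/L)e.$$
Hence $\max_i\Theta(F_i)$, or $\min_i\Theta(F_i)$ when $\star=\ell$, decreases by at least $\chi(x_k)/L$. Summing over $k$ completes the proof. ∎

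## 4. Descent Methods and Their Worst-Case Analysis

In this section $n=3$, $m=2$, and $\delta\in(0,1)$ is arbitrary. Each example works for all three relations simultaneously. We write $x=(t,z)\in\mathbb R\times\mathbb R^2$.

### 4.1. The construction

We will force the iterates to wind around the $t$-axis inside a hollow tube. Let $J$ be the rotation of the plane by $\pi/2$, and define
$$W:=\{w\in\mathbb R^2:1\le\|w\|\le3\},\qquad X(w):=\frac{Jw+(2-\|w\|)w}{\|Jw+(2-\|w\|)w\|}\quad(w\ne0).$$

**Lemma 4.1.** *If $w\in W$, $0\le\tau\le\frac14$ and $\|v\|\le\frac15$, then $w^+:=w+\tau(X(w)+v)\in W$.*

*Proof.* We have $\|w^+-w\|\le0.3$, so only the cases $\|w\|<\frac32$ and $\|w\|>\frac52$ need attention. In the first, the radial component of $X(w)$ exceeds $\frac25$, and so $\|w^+\|\ge\|w\|$. In the second, it is below $-\frac25$, and
$$\|w^+\|^2\le\|w\|^2-\tau+1.44\tau^2\le\|w\|^2.\qquad∎$$

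Fix $\eta:=1/100$. Choose $\rho\in(0,\frac14)$ such that
$$\|w-w'\|+2\|X(w)-X(w')\|\le\eta/20\quad\text{if }w'\in W\text{ and }\|w-w'\|\le2\rho.\tag{4.1}$$
Cover $W$ by finitely many open discs of radius $\rho$ with centres in $W$. List every centre twice, as $w_1=w_2,\dots,w_{N-1}=w_N$, and put
$$b_j:=w_j+\eta X(w_j)+(-1)^jJX(w_j).$$
The numbers $\rho$ and $N$ are absolute constants, and $\|b_j\|\le5$.

Let $\nu:=\nu_0\delta$, where $\nu_0>0$ is a sufficiently small absolute constant. In Sections 4.1 and 4.2, the constants in $O(\cdot)$ are absolute and independent of $\nu_0$. A *profile* is a function $r$ of one of the following two types, together with a map $\zeta$.

- **(a)** $r$ is a constant in $(0,\nu]$, and $\zeta(z)=z$.
- **(b)** $r\ge0$ is $C^\infty$, vanishes outside $(0,1)$, and satisfies $|r|,|r'|,|r''|\le\nu$. Here $\zeta:\mathbb R^2\to\mathbb R^2$ is a fixed compactly supported $C^\infty$ map with $\|\zeta(z)\|\le\|z\|$, and $\zeta(z)=z$ for $\|z\|\le1$.

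Set $R(t):=t\,r(t)$ and define
$$\begin{aligned}
c(x)&:=\tfrac12\|x\|^2,\\
h_j(x)&:=c(x)-2t-2r(t)\langle b_j,\zeta(z)\rangle,\\
g_j(x)&:=\tfrac\delta4\big[(\rho^2-\|w_j\|^2)R(t)^2+2R(t)\langle w_j,\zeta(z)\rangle-\|z\|^2\big].
\end{aligned}$$
For $\|z\|\le1$, the last formula reads
$$g_j(x)=\tfrac\delta4\big[\rho^2R(t)^2-\|z-R(t)w_j\|^2\big].\tag{4.2}$$
With $o_j:=30j(-1,1)$, the problem has the following $4N$ scenarios:
$$A_j^\pm:=o_j+(c\pm1,\ c\pm10),\qquad B_j^\pm:=o_j+\big(c\pm(1+g_j),\ h_j\big),\qquad j\in[N].\tag{4.3}$$
As Lemma 4.2 shows, the sign of $g_j$ determines whether $h_j$ constrains the direction.

We have $\nabla^2h_j=I+O(\nu)$ and $\|\nabla^2g_j\|\le\frac\delta4(2+O(\nu))$. Hence every component $f$ in (4.3) satisfies
$$(1-\delta)I\le\nabla^2f(x)\le(1+\delta)I\qquad(x\in\mathbb R^3).\tag{4.4}$$
Let $\mathcal C_\delta$ be the class of $C^\infty$ bi-objective problems on $\mathbb R^3$ with $4N$ scenarios that satisfy (4.4). For profiles of type (a), all components are quadratic.

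**Lemma 4.2.** *Let $x\in Q:=[0,2]\times\{\|z\|\le1\}$. The $4N$ outcomes at $x$ are distinct, and the following statements hold.*

1. *Each $A_j^+(x)$ is maximal and each $A_j^-(x)$ is minimal.*
2. *If $g_j(x)>0$, then $B_j^+(x)$ is maximal and $B_j^-(x)$ is minimal.*
3. *If $g_j(x)\le0$, then neither $B_j^\pm(x)$ is extremal, and both have depth at least $|g_j(x)|$.*
4. *If $\|x\|\le1$ and $y\in\mathbb R^3$ satisfies $F_U(y)\preceq^\star F_U(x)$, then $\|y\|\le\|x\|$.*

*Proof.* On $Q$ we have $|g_j|\le\frac12$ and $|h_j-c|\le5$. After subtracting $o_j+(c,c)$, the four outcomes with index $j$ are
$$\pm(1,10)\quad\text{and}\quad\big(\pm(1+g_j),\,h_j-c\big).$$
They are distinct and lie in $[-2,2]\times[-10,10]$. The offsets $o_j$ therefore make outcomes with different indices incomparable. This gives (1) and (2). If $g_j\le0$, then
$$A_j^-+|g_j|e\preceq B_j^\pm\preceq A_j^+-|g_j|e,$$
which gives (3).

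For (4), the largest second coordinate in $F_U(x)$ is $30N+c(x)+10$. Under $\preceq^u$ it bounds the second coordinate of $A_N^+(y)$, so $c(y)\le c(x)$.

Under $\preceq^\ell$, some outcome at $y$ lies below $A_1^-(x)$. Its second coordinate is at most $20+c(x)<21$. Since $h_j\ge-3$ everywhere, this outcome is not a $B_j^\pm(y)$. It is thus an $A_j^\pm(y)$, whose second coordinate is at least $20+c(y)$. Again $c(y)\le c(x)$. ∎

### 4.2. Descent steps in the tube

Consider a point $x=(t,R(t)w)$ with $0<t\le1$, $r(t)>0$ and $\frac12\le\|w\|\le4$. Abbreviate $r=r(t)$ and $R=R(t)$. Every direction has a unique representation
$$d=(d_0,y),\qquad d_0=-r\big(\alpha+\langle w,y\rangle\big),\qquad y=y_1X(w)+y_2JX(w).\tag{4.5}$$
Let $d^*$ be the direction with $\alpha=\eta/2$, $y_1=1$ and $y_2=0$. Then $\|d^*\|\le2$.

**Lemma 4.3.** *At such a point, $c'(x)d=-R\alpha$. If $\|w-w_j\|\le2\rho$, then*
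$$\big|h_j'(x)d/r-\big[(2-t)\alpha-2\eta y_1-2(-1)^jy_2\big]\big|\le\tfrac\eta8(|\alpha|+\|y\|).\tag{4.6}$$
*Moreover, $\Theta(F_i'(x)d^*)\le-\eta R/4$ for all scenarios $A_j^\pm$, and for all scenarios $B_j^\pm$ with $\|w-w_j\|\le2\rho$. For every scenario, $\|F_i'(x)d^*\|=O(r)$.*

*Proof.* First, $c'(x)d=td_0+R\langle w,y\rangle=-R\alpha$. Differentiating $h_j$ and (4.2) gives
$$\begin{aligned}
h_j'(x)d&=-R\alpha-2d_0-2r\langle b_j,y\rangle-2r'R\langle b_j,w\rangle d_0,\\
g_j'(x)d&=\tfrac\delta2R\big[\rho^2R'd_0-\langle w-w_j,\ y-R'd_0w_j\rangle\big].
\end{aligned}$$
Substitute (4.5) and use $R\le r\le\nu$, $|r'|\le\nu$ and $|R'|\le2\nu$. We obtain
$$\begin{aligned}
h_j'(x)d&=r\big[(2-t)\alpha-2\langle b_j-w,y\rangle+O(\nu^2)(|\alpha|+\|y\|)\big],\\
g_j'(x)d&=\tfrac\delta2R\big[-\langle w-w_j,y\rangle+O(\nu^2)(|\alpha|+\|y\|)\big].
\end{aligned}$$
These formulas give the last assertion.

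Now let $\|w-w_j\|\le2\rho$. By (4.1), $b_j-w$ is within $\eta/20$ of $\eta X(w)+(-1)^jJX(w)$. This proves (4.6). For $d=d^*$ we get
$$c'(x)d^*=-\tfrac\eta2R,\qquad |g_j'(x)d^*|\le\tfrac\eta4R,\qquad h_j'(x)d^*\le r\big(\eta-2\eta+\tfrac\eta4\big)\le-\tfrac\eta4R .$$
The remaining assertion follows from (4.3). ∎

Define the tube
$$\mathcal T:=\{x=(t,R(t)w):\ t>0,\ r(t)>0,\ w\in W,\ \|x\|\le1\}.$$

**Proposition 4.1.** *Every descent sequence $x_k=(t_k,z_k)$ with $x_0\in\mathcal T$ stays in $\mathcal T$ and satisfies*
$$\Big|\int_{t_k}^{t_0}\frac{dt}{t\,r(t)^2}\Big|\le k.\tag{4.7}$$
*Moreover, there is an absolute constant $\kappa_0>0$ such that*
$$\chi(x)\ge\kappa_0\,\delta\,t^3r(t)^2\qquad(x\in\mathcal T).\tag{4.8}$$

*Proof.* Consider a descent step from $x\in\mathcal T$ to $x^+=x+d$, and use (4.5).

*The direction.* The outcomes at $x$ are distinct, so $\beta$ contains every extremal scenario. Lemma 4.2(1) and (D1) give $c'(x)d\le0$, that is, $\alpha\ge0$. The point $w$ lies in one of the covering discs. Hence $g_j(x)>0$ for one even and one odd index $j$. By Lemma 4.2(2) and (D1), $h_j'(x)d\le0$ for both. Since $2-t\ge1$, inequality (4.6) yields
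$$\alpha+2|y_2|\le2\eta y_1+\tfrac\eta8(\alpha+|y_1|+|y_2|).$$
Consequently,
$$y_1\ge0,\qquad\alpha\le3\eta y_1,\qquad|y_2|\le2\eta y_1 .$$
If $y_1=0$, then $d=0$. Assume from now on that $y_1>0$.

*The step length.* Either alternative in (D2) gives $c(x^+)\le c(x)$, by Lemma 4.2(4) or Lemma 4.2(1). Thus $\|x^+\|\le1$ and
$$\tfrac12y_1^2\le\tfrac12\|d\|^2\le R\alpha\le3\eta Ry_1 .$$
It follows that
$$y_1\le6\eta R,\qquad|d_0|\le r(\alpha+3\|y\|)\le4ry_1\le\tfrac14tr^2.$$
Every $t'$ between $t$ and $t^+$ therefore satisfies $t'\ge\frac34t$ and $r(t')\ge\frac34r$. So $t^+>0$ and $r(t^+)>0$, and the integral of $1/(t'r(t')^2)$ over this interval is at most one.

*Invariance.* Put $R^+=R(t^+)$. Then $|R^+-R|\le2\nu|d_0|\le8\nu^2y_1\le R/2$. Hence
$$w^+:=\frac{Rw+y}{R^+}=w+\tau\big(X(w)+v\big),$$
where
$$\tau=\frac{y_1}{R^+}\le12\eta,\qquad v=\frac{y_2JX(w)-(R^+-R)w}{y_1},\qquad\|v\|\le2\eta+24\nu^2.$$
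Lemma 4.1 gives $w^+\in W$, so $x^+\in\mathcal T$. Induction proves invariance and (4.7).

*The residual.* Use $\theta d^*$ as a trial point in (3.1), where $\theta=\kappa\delta tR$ and $\kappa>0$ is a small absolute constant. We claim that
$$\Theta(F_i'(x)\theta d^*)-\Delta_i(x)\le-\eta\theta R/4\qquad\text{for all }i.$$
By Lemma 4.3, only the scenarios $B_j^\pm$ with $\|w-w_j\|>2\rho$ need checking. Their depth is at least $\frac34\delta\rho^2R^2$, by (4.2) and Lemma 4.2(3). Their first term is $O(\theta r)=O(\kappa\delta R^2)$, and $\theta R\le\kappa\delta R^2$. So the claim holds for small $\kappa$.

For $\kappa\le\eta/16$ we also have $\frac12\|\theta d^*\|^2\le2\theta^2\le\eta\theta R/8$. Therefore $\chi(x)\ge\eta\theta R/8$, which is (4.8). ∎

We next check that the construction creates no stationary points besides the solution.

**Proposition 4.2.** *For a profile of type (b), every $x\ne0$ has a strict descent direction. The origin is stationary and weakly efficient.*

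*Proof.* The origin is stationary because $c'(0)=0$, and it is weakly efficient by Lemma 4.2(4). Let $x\ne0$. In each of the first four cases below, Lemma 3.1 applies.

1. If $t<0$ or $t>2$, the $t$-derivative of each component is $t$ or $t-2$. These have the same sign, so one direction along the $t$-axis decreases all components.
2. If $\|z\|>1$, the derivative of each component along $(0,-z)$ is at most $-\frac12\|z\|^2+O(\nu)\|z\|<0$.
3. If $x\in Q$ and all $g_j(x)<0$, only scenarios $A_j^\pm$ can have depth zero. Take $d=-x$.
4. If $x\in Q$, $R(t)>0$ and some $g_j(x)\ge0$, then Lemma 4.3 applies with $w=z/R(t)$. Every $B_j^\pm$ of depth zero has $\|w-w_j\|\le\rho$. Take $d=d^*$.

In the remaining case, $x\in Q$, $R(t)=0$ and some $g_j(x)\ge0$. By (4.2), $z=0$, and all $g_j$ vanish at $x$ together with their gradients. Only scenarios $A_j^\pm$ are extremal, and they decrease strictly along $d=-x$.

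Every outcome at $x$ lies above some $A_j^-(x)$, which gives the strict lower comparison. The first coordinate of $B_j^\pm(x+\tau d)-o_j$ is at most $c(x)+1-\tau\|x\|^2+o(\tau)$. Thus $B_j^\pm(x+\tau d)\prec A_j^+(x)$ for small $\tau>0$, which gives the strict upper comparison. ∎

### 4.3. The lower bounds

**Theorem 4.1 (Failure of convergence).** *For every $\delta\in(0,1)$ there are a problem in $\mathcal C_\delta$ and a nonempty open set of starting points with the following properties, for each $\star\in\{u,\ell,s\}$.*

1. *The origin is weakly efficient, stationary and regular. Every other point has a strict descent direction.*
2. *Every descent sequence from the open set satisfies $\|x_k\|>\frac14$ for all $k$.*

*In particular, these sequences are bounded, and none of their accumulation points is stationary or locally weakly efficient.*

*Proof.* Take a profile of type (b) that is positive exactly on $(\frac14,1)$. Then $\mathcal T$ has nonempty interior and lies in $\{t>\frac14\}$. Propositions 4.1 and 4.2 give every assertion except regularity.

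To obtain regularity, subtract $\nu\varpi(t)$ from each $g_j$. Here $\varpi:\mathbb R\to[0,1]$ is a fixed $C^\infty$ function equal to $1$ for $t\le\frac18$ and to $0$ for $t\ge\frac14$. Nothing changes for $t\ge\frac14$. The new term is $O(\nu)$ in $C^2$, is constant for $t<0$, and has zero derivative wherever it vanishes. Hence (4.4) and the proofs of Lemma 4.2 and Proposition 4.2 remain valid.

Now all $g_j$ are negative near the origin. There the weakly maximal outcomes are exactly the $A_j^+$, and the weakly minimal outcomes are exactly the $A_j^-$. So the origin is regular. ∎

**Theorem 4.2 (Arbitrarily slow convergence).** *Let $(a_k)_{k\ge1}$ and $(\gamma_k)_{k\ge1}$ be positive nonincreasing sequences with $\sum a_k<\infty$ and $\gamma_k\to0$. For every $\delta\in(0,1)$ there are a problem in $\mathcal C_\delta$, a nonempty open set of starting points and a constant $\kappa>0$ with the following properties, for each $\star$.*

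1. *The origin is the only stationary point and the only locally weakly efficient point.*
2. *From each starting point in the open set, some descent sequence converges to the origin.*
3. *Every descent sequence from the open set satisfies*
$$\|x_k\|\ge\kappa\gamma_k\quad\text{and}\quad\chi(x_k)\ge\kappa a_k\qquad(k\ge1).$$

By Proposition 3.2, the summability of $(a_k)$ is also necessary.

*Proof.* For $i\ge0$ put
$$\omega_i:=2^ia_{2^i}+\gamma_{2^i}^3-\gamma_{2^{i+1}}^3+(i+1)^{-2}.$$
These weights are summable by Cauchy condensation. For $\sigma>-1$ define
$$\Psi(\sigma):=\sum_{i\ge0}\frac{\omega_i2^i}{\sigma+2^i},\qquad\psi(\sigma):=-\Psi'(\sigma).$$
Both functions are positive, smooth and decreasing. If $2^i\le\sigma<2^{i+1}$, then $\psi(\sigma)\ge\omega_i/(9\cdot2^i)$ and $\Psi(\sigma)\ge\frac13\sum_{l\ge i}\omega_l$. Hence, for $k\ge1$ and $\sigma\ge1$,
$$\psi(k)\ge\frac{a_k}9,\qquad\Psi(k)\ge\frac{\gamma_k^3}3,\qquad\psi(\sigma)\ge\frac1{9\sigma(1+\log_2\sigma)^2}.\tag{4.9}$$

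The function $T(\sigma):=\frac12(\Psi(\sigma)/\Psi(0))^{1/3}$ is a decreasing diffeomorphism from $(-1,\infty)$ onto $(0,\infty)$. Define $r_0>0$ on $(0,\infty)$ by
$$r_0(T(\sigma))^2=-\frac{T'(\sigma)}{T(\sigma)}=\frac{\psi(\sigma)}{3\Psi(\sigma)}.\tag{4.10}$$

We check that extending $r_0$ by zero gives a $C^\infty$ function. For $\sigma\ge1$, termwise differentiation gives
$$|\Psi^{(l)}|\le l!\,\Psi\sigma^{-l},\qquad|\psi^{(l)}|\le(l+1)!\,\psi\sigma^{-l}.$$
Thus every product $P$ of real powers of $\Psi$ and $\psi$ satisfies $P^{(l)}=O(P\sigma^{-l})$. We have $d/dt=V\,d/d\sigma$, where $V=1/T'$ is a constant multiple of $\Psi^{2/3}/\psi$. By (4.9), $|V|/\sigma=O(\log^2\sigma)$ as $\sigma\to\infty$. The product rule now gives, for every $l\ge0$,
$$r_0^{(l)}(T(\sigma))=O\Big(\sqrt{\psi/\Psi}\,(|V|/\sigma)^l\Big)=O\big(\sigma^{-1/2}\log^{2l}\sigma\big)\longrightarrow0.$$
This proves smoothness.

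Multiplying by a cutoff and a small constant $\lambda\in(0,1]$, we obtain a profile $r$ of type (b) with $r=\lambda r_0$ on $[0,\frac34]$. Proposition 4.2 gives (1).

Take $x_0$ in the interior of $\mathcal T$ with $t_0>\frac12$ and $\|x_0\|<\frac34$. Along a descent sequence the norm does not increase, so $t_k<\frac34$. Write $t_k=T(\sigma_k)$, and note that $\sigma_0<0$. By (4.10), the integral in (4.7) equals $(\sigma_k-\sigma_0)/\lambda^2$. Hence $\sigma_k\le k$. Using (4.8), we obtain
$$\|x_k\|\ge T(k),\qquad\chi(x_k)\ge\frac{\kappa_0\delta\lambda^2}{24\Psi(0)}\,\psi(\sigma_k)\ge\frac{\kappa_0\delta\lambda^2}{24\Psi(0)}\,\psi(k).$$
Together with (4.9), this proves (3).

For the sequence of Proposition 3.2 we have $\chi(x_k)\to0$. The last display then forces $\sigma_k\to\infty$, so $x_k\to0$. This proves (2). ∎

**Theorem 4.3 (Optimal complexity).** *There are absolute constants $\kappa_1,\kappa_2>0$ such that the following holds. For every $\delta\in(0,1)$ and all sufficiently small $\varepsilon>0$, there are a quadratic problem in $\mathcal C_\delta$ and a nonempty open set of starting points in the unit ball such that, for each $\star$:*

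1. *every descent sequence from this set has $\chi(x_k)>\varepsilon^2$ for all $k\le\kappa_1\delta\varepsilon^{-2}$;*
2. *the descent sequence of Proposition 3.2 has $\chi(x_k)\le\varepsilon^2$ for some $k\le\kappa_2\varepsilon^{-2}$.*

*Proof.* Take the constant profile with $r^2=217\varepsilon^2/(\kappa_0\delta)$, which is admissible for small $\varepsilon$. Start in the interior of $\mathcal T$ with $t_0>\frac12$. For $k\le r^{-2}$, inequality (4.7) gives $t_k\ge t_0\exp(-kr^2)>\frac16$. Then (4.8) gives
$$\chi(x_k)\ge\kappa_0\delta r^2/216>\varepsilon^2.$$
This proves (1) with $\kappa_1=\kappa_0/217$.

The problem is $2$-smooth by (4.4), and (4.3) shows that $D_0$ is bounded by an absolute constant. Proposition 3.2 with $L=2$ gives (2). ∎

## 5. Examples That Persist under Perturbation

The tubes of Section 4 are thin, and the construction is finely tuned. For $\star=u$ we now give examples that tolerate perturbations and affect large sets of starting points. They also apply to nonmonotone methods.

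Let $S$ be the unit sphere in $\mathbb R^n$, and let $M(x)$ be the largest first coordinate in $F_U(x)$. Given affine maps $\hat F_i:\mathbb R^n\to\mathbb R^2$, we call a problem a *$\nu$-perturbation* of them if
$$F_i(0)=\hat F_i(0)\quad\text{and}\quad\|F_i'(x)-\hat F_i'\|\le\nu\quad\text{for }\|x\|\le1 .$$
For example, this includes all strongly convex problems
$$F_i(x)=\hat F_i(0)+C_ix+\tfrac\nu4\|x\|^2e$$
whose cost matrices $C_i$ lie in a small open neighbourhood of $\hat F_i'$.

**Lemma 5.1.** *Let $b\in\mathbb R^n$, $\varphi(x):=\|x\|+\langle b,x\rangle$ and $\eta>0$. Let $Y:S\to\mathbb R^n$ be continuous, with $\langle u+b,Y(u)\rangle<0$ on $S$. There are finitely many affine maps and a number $\nu>0$ such that every $\nu$-perturbation has the following properties. Here $0<\|x\|\le1$ and $u=x/\|x\|$.*

1. *$Y(u)$ is a strict descent direction at $x$.*
2. *Every $d$ satisfying (D1) at $x$ has the form $\tau(Y(u)+y)$, with $\tau\ge0$ and $\|y\|\le\eta$.*
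3. *$M(0)=0$ and $|M(x)-\varphi(x)|\le\eta\|x\|$.*
4. *Every $d$ with $\varphi(d)<-\eta\|d\|$ is a strict descent direction at the origin.*

*Proof.* After decreasing $\eta$, we may assume that $\|Y\|=1$ and $\eta\le1$. Put $\eta'=\eta/(2\sqrt n)$ and $q_0(u)=u+b$. Let $q_1(u),\dots,q_{2n}(u)$ be the vectors
$$\pm\big(e_k-\langle e_k,Y(u)\rangle Y(u)\big)-\eta'Y(u),\qquad k\in[n],$$
where $e_k$ are the coordinate vectors.

Let $\gamma\in(0,1/(2n))$ be small. Put $\nu=\gamma/10$ and $\lambda_l=1+l\gamma$. Choose a finite set $V\subset S$ with $\max_{v\in V}\langle v,u\rangle\ge1-\nu$ for all $u\in S$. For each *level* $l=0,\dots,2n$ and each $v\in V$, define
$$\hat F_{l,v}(x):=\big(\langle\lambda_lv+b,x\rangle,\ \ \langle q_l(v),x\rangle-l(7+2\|b\|)\big).$$

In a $\nu$-perturbation, each component changes by at most $\nu\|x\|$ on the unit ball. There, all second coordinates of level $l$ exceed all those of level $l+1$. The largest first coordinate $M_l(x)$ of level $l$ satisfies
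$$(\lambda_l-3\nu)\|x\|\le M_l(x)-\langle b,x\rangle\le(\lambda_l+\nu)\|x\|.$$
This gives (3) for small $\gamma$. It also shows that $M_0(x)<\dots<M_{2n}(x)$. Hence the lexicographically largest outcome of each level is maximal, and every $\beta\in P_x$ contains a scenario of each level.

If $\lambda_l\langle v,u\rangle<1-3\nu$, scenario $(l,v)$ is strictly dominated by $(0,v^*)$, where $v^*$ maximizes $\langle v^*,u\rangle$ over $V$. So a weakly maximal scenario $(l,v)$ satisfies
$$\langle v,u\rangle\ge\frac{1-3\nu}{1+2n\gamma}.$$
By uniform continuity, its two gradients are within $o(1)$ of $u+b$ and $q_l(u)$ as $\gamma\to0$, uniformly in $x$ and in the perturbation. The inner products of these two vectors with $Y(u)$ are bounded above by a negative constant. Lemma 3.1 now gives (1).

Write $d=\tau Y(u)+d^\perp$ with $d^\perp\perp Y(u)$. Applying (D1) to one scenario of each level $l\ge1$ gives
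$$\|d^\perp\|_\infty\le\eta'\tau+o(1)\big(|\tau|+\|d^\perp\|\big).$$
For small $\gamma$, this implies $\tau\ge0$ and $\|d^\perp\|\le\eta\tau$, which is (2).

At the origin, the maximal scenarios are those of level zero, with common value $(0,0)$. For $d$ as in (4), their components have derivatives at most $\varphi(d)+\nu\|d\|<0$. By (3) and the ordering of the second coordinates, every outcome at $\tau d$ is $\prec(0,0)$ for small $\tau>0$. This proves (4). ∎

**Theorem 5.1 (Stable failure of superlinear convergence).** *For every $q\in(0,1)$ there are an affine bi-objective problem on $\mathbb R^2$ and a number $\nu>0$ such that, for every $\nu$-perturbation:*

1. *the origin is the only locally weakly efficient point in the unit ball;*
2. *every step that satisfies (D1) at a point $x$ of this ball has $\|x^+\|\ge q\|x\|$, whatever its length.*

*Proof.* Choose $\theta\in(0,\frac12)$ with $1-4\theta^2=q^2$. Apply Lemma 5.1 with $b=0$, $Y(u)=Ju-\theta u$ and $\eta=\theta$. Part (3) gives $M(x)>M(0)$ for $0<\|x\|\le1$, so the origin is locally weakly efficient. Part (1) excludes all other points of the ball.

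By part (2), any $d$ satisfying (D1) at $x\ne0$ is a nonnegative multiple of a vector within $2\theta$ of $Ju$. Thus $|\langle d,u\rangle|\le2\theta\|d\|$, and
$$\|x+d\|^2\ge\|x\|^2-4\theta\|x\|\|d\|+\|d\|^2\ge(1-4\theta^2)\|x\|^2.\qquad∎$$

**Theorem 5.2 (Stable failure of convergence).** *Let $\Gamma\ge1$ and*
$$\mathcal R:=\{(t,z)\in\mathbb R\times\mathbb R^2: z\ne0,\ |t|\le\Gamma\|z\|\}.$$
*There are an affine bi-objective problem on $\mathbb R^3$ and numbers $\nu,\varrho>0$ such that, for every $\nu$-perturbation with convex components:*

1. *every point of the closed unit ball has a strict descent direction;*
2. *if $x_0\in\mathcal R$, $\|x_0\|\le\varrho$, all steps satisfy (D1), and $F_U(x_k)\preceq^uF_U(x_0)$ for all $k$, then $\|x_k\|\le\frac12$ for all $k$.*

For large $\Gamma$, this covers all but an arbitrarily small fraction of the starting points near the origin.

*Proof.* Choose $b=(b_0,0)$ with $1<b_0<\sqrt{1+\Gamma^{-2}}$. Then $\varphi(x)\ge2c_0\|x\|$ on $\mathcal R$, for some $c_0\in(0,1)$. For $\theta\in(0,\frac12]$ define the linear field
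$$Y_0(t,z):=\big(-\tfrac{1+\theta}2t,\ Jz-\tfrac12z\big).$$
For $u=(t,z)\in S\cap\mathcal R$ and small $\theta$,
$$\langle u+b,Y_0(u)\rangle=-\tfrac12\big(\varphi(u)+\theta t(t+b_0)\big)<0 .$$
The field $-(u+b)$ satisfies the same strict inequality on all of $S$, since $b_0>1$. Blending the two fields with a continuous cutoff gives a field $Y$ as in Lemma 5.1 that equals $Y_0$ on the compact set $S\cap\mathcal R$. Apply the lemma with
$$\eta<\min\Big\{c_0,\ b_0-1,\ \frac{\Gamma\theta}{2(1+\Gamma)^2}\Big\}.$$
Its parts (1) and (4), the latter with $d=(-1,0)$, give assertion (1).

Let $x\in\mathcal R$ with $\|x\|\le1$. A step satisfying (D1) has the form $x^+=x+\tau(Y_0(x)+y)$, where $\tau\ge0$ and $\|y\|\le\eta\|x\|$. When $y=0$,
$$|t^+|=\big|1-\tfrac{1+\theta}2\tau\big|\,|t|,\qquad\|z^+\|=\sqrt{(1-\tau/2)^2+\tau^2}\,\|z\|.$$
Also,
$$\sqrt{(1-\tau/2)^2+\tau^2}\ge\max\{1-\tau/2,\ \tau\}\ge\big|1-\tfrac{1+\theta}2\tau\big|+\tfrac\theta2\tau .$$
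Allowing for $y$ and using $\|x\|\le(1+\Gamma)\|z\|$, we obtain
$$\Gamma\|z^+\|-|t^+|\ge\tau\|z\|\big(\tfrac12\Gamma\theta-(1+\Gamma)^2\eta\big).$$
The right side is positive for $\tau>0$. Hence $x^+\in\mathcal R$ for every step length.

By Lemma 5.1(3), $M(x)\ge c_0\|x\|$ for $x\in\mathcal R$ with $\|x\|\le1$. Since $M$ is convex and $M(0)=0$, this holds on all of $\mathcal R$. The hypotheses also give $M(x_k)\le M(x_0)\le4\|x_0\|$. With $\varrho=c_0/8$, induction yields $x_k\in\mathcal R$ and $\|x_k\|\le\frac12$. ∎

## 6. A Method with a Fixed Reference Set

The problems of Theorem 4.3 are hard only because of the descent requirement. To show this, we compare each iterate with the starting point instead of its predecessor. The ingredients are known: a reference-set scalarization as in [19, Theorem 4.1], and the gradient mapping for max-type functions [20, Section 2.3].

Put $\theta_{ij}(x):=\Theta(F_i(x)-F_j(x_0))$ and
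$$\Phi^u:=\max_i\min_j\theta_{ij},\qquad\Phi^\ell:=\max_j\min_i\theta_{ij},\qquad\Phi^s:=\max\{\Phi^u,\Phi^\ell\}.$$
Write $\Phi=\Phi^\star$. Then $\Phi(x_0)=0$, and $\Phi(x)\le0$ means that $F_U(x)\preceq^\star F_U(x_0)$.

**Algorithm 1.** Given $x_0$, repeat the following for $k=0,1,\dots$

- **Step 1.** Form a set $\pi_k$ of pairs. If $\star\in\{u,s\}$, include for each $i$ one pair $(i,j)$ that minimizes $\theta_{ij}(x_k)$ over $j$. If $\star\in\{\ell,s\}$, include for each $j$ one pair $(i,j)$ that minimizes it over $i$.
- **Step 2.** Let $x_{k+1}$ minimize the strongly convex function
$$m_k(y):=\max_{(i,j)\in\pi_k}\Theta\big(F_i(x_k)+F_i'(x_k)(y-x_k)-F_j(x_0)\big)+\tfrac L2\|y-x_k\|^2 .$$

**Theorem 6.1.** *Let the problem be $L$-smooth and $\mu$-strongly convex, and let $0<\varepsilon^2<LD_0$. All iterates of Algorithm 1 satisfy $F_U(x_k)\preceq^\star F_U(x_0)$. The number of indices $k$ with $\chi(x_k)>\varepsilon^2$ is at most*
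$$p^{2p}\Big\lceil\frac L\mu\log\frac{LD_0}{\varepsilon^2}\Big\rceil .$$

*Proof.* There are at most $p^{2p}$ possible sets $\pi$. For each, the function $\Phi_\pi:=\max_{(i,j)\in\pi}\theta_{ij}$ is $\mu$-strongly convex. Its minimum value satisfies $\Phi_\pi^*\ge-D_0$, by sublinearity of $\Theta$. For $\pi=\pi_k$ we have
$$\Phi(y)\le\Phi_\pi(y)\le m_k(y)\le\Phi_\pi(y)+\tfrac{L-\mu}2\|y-x_k\|^2,\tag{6.1}$$
with equality throughout at $y=x_k$. Hence $\Phi(x_k)$ is nonincreasing, which proves the first assertion.

Let $y_\pi$ minimize $\Phi_\pi$. Evaluating the last bound in (6.1) at $x_k+\frac\mu L(y_\pi-x_k)$ and using strong convexity gives
$$\Phi(x_{k+1})-\Phi_\pi^*\le(1-\mu/L)\big(\Phi(x_k)-\Phi_\pi^*\big).\tag{6.2}$$

Every $(i,j)\in\pi_k$ satisfies $\theta_{ij}(x_k)\le\Phi(x_k)-\Delta_i(x_k)$. For a pair of the first kind, this follows because $F_i(x_k)+\Delta_i^u(x_k)e\preceq F_{i'}(x_k)$ for some $i'$. For a pair of the second kind, $F_i(x_k)$ is weakly minimal, so its depth is zero. Since $L\ge1$, it follows from (3.1) that
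$$m_k\big(x_k+\bar d(x_k)/L\big)\le\Phi(x_k)-\chi(x_k)/L.$$
By (6.1), this gives $\chi(x_k)\le L(\Phi(x_k)-\Phi_{\pi_k}^*)$.

For fixed $\pi$, the quantity $\Phi(x_k)-\Phi_\pi^*$ is initially at most $D_0$ and never increases. It contracts by (6.2) whenever $\pi$ is used. If $\pi_k$ has been used $l$ times before, then $\chi(x_k)\le LD_0\exp(-l\mu/L)$. The bound follows. ∎

On the problems of Theorem 4.3 with $\delta=\frac12$, the quantities $p$, $L/\mu$ and $D_0$ are bounded by absolute constants. Algorithm 1 therefore needs $O(\log(1/\varepsilon))$ iterations, whereas every descent method needs order $\varepsilon^{-2}$.

## 7. Conclusion

We have shown that the regularity assumption cannot be removed from the convergence theory of descent-direction methods for uncertain multiobjective problems. This holds for all three set relations and even for nearly perfectly conditioned objectives. Without regularity, a descent method can guarantee that the residuals are summable (Proposition 3.2). It cannot guarantee stationary accumulation points, any rate of convergence of the iterates, or a complexity of smaller order than $\varepsilon^{-2}$ (Theorems 4.1–4.3). These lower bounds concern sequences satisfying Definition 3.3 and do not apply to arbitrary algorithms, as Theorem 6.1 shows.

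Several questions remain open.

- Our number of scenarios is a large absolute constant. What is the smallest number for which Theorem 4.1 holds?
- The perturbations in Section 5 preserve the outcomes at one point. Can superlinear convergence fail for all descent methods on a set of problems that is open without this restriction?
- Can the factor $p^{2p}$ in Theorem 6.1 be made polynomial, for some method with convex subproblems?
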